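# A Uniform Measurement Rate-MSE Tradeoff for Compressive Sensing at Fixed Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the estimation of $k$-sparse vectors in $\mathbb R^n$ from $m$ linear measurements in Gaussian noise, with $k$ and the signal-to-noise ratio fixed and $m$ proportional to $\log n$. Blasco-Serrano et al. gave a sufficient measurement rate for partial support recovery, and an achievable mean square error (MSE), for one support set at a time and on average over a Gaussian matrix. We determine what a single Gaussian matrix achieves for all support sets at once. First, for every compact class of amplitudes on which the target sets are locally constant, we find the exact threshold rate. Above it, the worst-case error probability is exponentially small. Below it, this probability is bounded away from zero for every decoder. Second, for every compact class, we find the limit of the minimax MSE at all but countably many rates. For complete support recovery the threshold has a closed form. Finally, for two-sparse vectors with arbitrary signs, we find the optimal uniform rate for complete recovery among all power-constrained matrices.

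**Keywords**—Compressive sensing, support recovery, uniform guarantee, minimax MSE, maximal error probability.

## I. INTRODUCTION

A compressive sensing system observes a sparse vector $\boldsymbol x\in\mathbb R^n$ through

$$\boldsymbol Y=\boldsymbol\phi\boldsymbol x+\boldsymbol Z,\qquad \boldsymbol\phi\in\mathbb R^{m\times n}.\tag{1}$$

When the number $k$ of non-zero entries is fixed, $m$ needs to grow only as $\log n$, and the question is the value of the constant. Jin, Kim, and Rao [2] found it for complete support recovery by viewing (1) as a multiple access channel. Blasco-Serrano, Zachariah, Sundman, Thobaben, and Skoglund [1] showed that a smaller constant often suffices if weak entries may be missed. They deduced a tradeoff between the measurement rate and the MSE.

The guarantees in [1] fix the vector and then average over a Gaussian matrix. They imply that a typical matrix works for most support sets. A device, however, keeps one matrix, and its inputs need not have random supports. It is therefore natural to ask for a guarantee that covers every support set, with only the noise left random. We call such a guarantee *uniform*.

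### A. Contributions and Outline

We prove uniform versions of the two main results of [1], each with a matching converse. Throughout, $k$ and the noise level are fixed and the amplitudes range over a compact class.

Section III-A gives the exact rate for uniform partial support recovery with a Gaussian matrix, under a regularity condition that every finite class satisfies. Above this rate the error probability decays exponentially in $m$; the bound in [1] is $o(1/m)$. For complete recovery, the rate is that of [2] with the capacity $\frac12\ln(1+s)$ replaced by a smaller explicit function.

Section III-B gives the exact uniform rate-MSE tradeoff at its continuity points. Unlike the tradeoff in [1], it need not be a staircase.

Section IV treats arbitrary matrices under a power constraint, for complete recovery with arbitrary signs. We find the optimal uniform rate for $k=2$. We also show that no matrices make the rate of [1], [2] uniform when its binding constraint involves two or more entries.

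### B. Relation to Previous Work

Sharp results for growing $k$ were obtained by Scarlett and Cevher [3], Reeves, Xu, and Zadik [4], and Luneau, Barbier, and Macris [5]. Like [1] and [2], they concern a typical support set. Uniform guarantees follow from restricted isometry [6], and worst-case bounds for fixed matrices appear in [7]–[9]. These do not identify the threshold constant, and we know of no earlier result that does so in the present regime.

Regarding the results:

- The uniform rate can be larger than the rate in [1], and our converses show that this is unavoidable. It can also be smaller (Example 2).
- Cohen, Dahmen, and DeVore [10] showed that uniform guarantees cannot depend on the weak entries through their energy alone. Example 3 is a counterpart of this fact.
- Dueck [11] showed that maximal and average error probability lead to different capacities for some discrete multi-user channels. Proposition 3 evaluates such a gap for the model (1).

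Regarding the methods:

- Our decoding metric is a Gaussian form of the universal multiple access metric of Liu and Hughes [12]. To analyze it for every support set, we adapt the closure idea of Shelah and Spencer [13] from random graphs.
- The converse for Gaussian matrices uses channel resolvability [14], [15]. The resulting obstruction is akin to symmetrizability [16].
- The converse for arbitrary matrices is an entropic version of the Rankin–Elias argument for spherical codes [17].

## II. PRELIMINARIES

*Notation:* Bold letters denote vectors and matrices, and $\boldsymbol\phi_j$ is column $j$ of $\boldsymbol\phi$. A set used as a subscript selects coordinates. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Positive constants $c,C$ do not depend on $m$, $n$, or the support set.

### A. System Model and Motivation

The noise $\boldsymbol Z$ has independent $\mathcal N(0,1)$ entries. Except in Section IV, $\boldsymbol\phi$ is a realization of a matrix $\boldsymbol\Phi$ with independent $\mathcal N(0,1)$ entries. Any other signal-to-noise ratio is obtained by rescaling $\boldsymbol x$.

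**Definition 1** (Measurement rate). We assume that $m/\log_2 n\to r\in(0,\infty)$, and write
$$R=\lim\frac{\ln n}{m}=\frac{\ln 2}{r}.$$
Thus a larger $R$ means fewer measurements.

**Definition 2** ($\gamma$-support set [1]). For $\gamma\in(0,1]$, a $\gamma$-support set of $\boldsymbol x$ is a set $\mathcal T$ of least cardinality with $\|\boldsymbol x_{\mathcal T}\|^2\ge\gamma\|\boldsymbol x\|^2$.

Let $\boldsymbol w$ list the non-zero entries of $\boldsymbol x$ by decreasing magnitude, and let $\lambda$ be the size of a $\gamma$-support set. Proposition 1 of [1] states that, for each fixed support, a $\gamma$-support set is recovered with averaged error probability $o(1/m)$ if $r$ exceeds

$$r^\star(\boldsymbol w,\gamma)=\max_{1\le i\le\lambda}\ 2i\Big/\log_2\frac{1+\sum_{j>\lambda-i}w_j^2}{1+(1-\gamma)\|\boldsymbol w\|^2}.\tag{2}$$

Proposition 3 of [1] gives an averaged MSE equal to the undetected energy plus $O(1/m)$. The following heuristic, made rigorous by Corollary 1, suggests why these statements are not uniform.

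**Example 1.** Let $k=1$ and $w^2=s$. For $t<1$, about $n\,e^{-m(t-1-\ln t)/2}$ columns have squared norm near $tm$. They can all be told apart only if
$$R-\tfrac12(t-1-\ln t)\le\tfrac12\ln(1+ts).$$
For $t$ slightly below one, this is stricter than $R\le\frac12\ln(1+s)$.

For $k>1$ there are two further effects. Active columns can partly cancel, and undetected columns can imitate other columns.

### B. Problem Formulation

Let $\mathcal W\subset\mathbb R^k$ be compact and non-empty. Zero entries are allowed, so $k$ is an upper bound on the sparsity. A *placement* of $\boldsymbol w$ is a vector that carries the entries of $\boldsymbol w$ at $k$ distinct positions and is zero elsewhere. Let $\mathcal X_n$ be the set of all placements in $\mathbb R^n$ of elements of $\mathcal W$.

*1) Partial Support Set Recovery:* For a map $d$, define
$$P_e^{\max}(\boldsymbol\phi,d)=\sup_{\boldsymbol x\in\mathcal X_n}\Pr_{\boldsymbol Z}\big(d(\boldsymbol Y,\boldsymbol\phi)\text{ is not a }\gamma\text{-support set of }\boldsymbol x\big).$$

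We call $\mathcal W$ *$\gamma$-regular* if $\boldsymbol 0\notin\mathcal W$ and the collection of $\gamma$-support sets of $\boldsymbol w$ is locally constant on $\mathcal W$. Every finite class of non-zero vectors is $\gamma$-regular. For $\gamma=1$, local constancy means that the non-zero entries are bounded away from zero.

*2) Signal Estimation:* For an estimator $\hat{\boldsymbol x}$, define
$$\mathsf{mse}^{\max}(\boldsymbol\phi,\hat{\boldsymbol x})=\sup_{\boldsymbol x\in\mathcal X_n}\mathbb E_{\boldsymbol Z}\|\hat{\boldsymbol x}(\boldsymbol Y,\boldsymbol\phi)-\boldsymbol x\|^2 .$$

Maps and estimators may depend on $\mathcal W$ and $r$.

## III. MAIN RESULTS

### A. Partial Support Set Recovery

Let $F_{\mathcal A}=(F_j)_{j\in\mathcal A}$ and $H$ be centered and jointly Gaussian, with non-singular joint covariance. Define

$$D(\mathcal A\mid H)=\tfrac12\Big(\mathbb E\|F_{\mathcal A}\|^2-|\mathcal A|-\ln\det\operatorname{Cov}(F_{\mathcal A}\mid H)\Big).\tag{3}$$

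This is the expected relative entropy of the conditional law of $F_{\mathcal A}$ from the standard Gaussian law. An index set in the conditioning stands for the corresponding variables. The quantity $D$ is non-negative, and it does not decrease when variables are added to $H$. For disjoint sets it obeys the chain rule
$$D(\mathcal A\cup\mathcal B\mid H)=D(\mathcal A\mid H)+D(\mathcal B\mid \mathcal A,H).$$

**Definition 3** (Confusable family). Let $\boldsymbol x^1,\dots,\boldsymbol x^N$ be placements of elements of $\mathcal W$ on a common finite index set. They are *$R$-confusable* if there exist a set $\mathcal U$ and, for each $i$, a centered non-singular Gaussian vector $F$ indexed by $\mathcal U\cup\operatorname{supp}\boldsymbol x^i$, with the following properties. Put $Y_0=\langle\boldsymbol x^i,F\rangle+Z_0$, where $Z_0\sim\mathcal N(0,1)$ is independent of $F$. Then:

- (C1) The law of $(F_{\mathcal U},Y_0)$ is the same for all $i$.
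- (C2) $D(\mathcal A)\le R|\mathcal A|$ for all $\mathcal A\subseteq\mathcal U$.
- (C3) $D(\mathcal A\mid\mathcal U,Y_0)\le R|\mathcal A|$ for all $\mathcal A\subseteq\mathcal P_i:=\operatorname{supp}\boldsymbol x^i\setminus\mathcal U$.

We call $\mathcal U$ the *core* and $\mathcal P_i$ the *petals*. The vector $F$ models one row of the matrix. Informally, (C2) says that the matrix contains columns with the prescribed correlations, and (C3) says that the petals cannot be located. Define

$$R^{\mathsf u}=\inf\{R>0:\text{some }R\text{-confusable family has no common }\gamma\text{-support set}\},\tag{4}$$

and $r^{\mathsf u}(\mathcal W,\gamma)=(\ln2)/R^{\mathsf u}$.

**Proposition 1.** *Let $\mathcal W$ be compact and $\gamma$-regular. Put $N_0=2$ if every $\boldsymbol w\in\mathcal W$ has a unique $\gamma$-support set, and $N_0=2^k+1$ otherwise.*

*(a) If $r>r^{\mathsf u}(\mathcal W,\gamma)$, there are maps $d_n$ and $c>0$ such that, for large $n$,*
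$$\Pr\big(P_e^{\max}(\boldsymbol\Phi,d_n)\le e^{-cm}\big)\ge1-e^{-cm}.$$

*(b) If $r<r^{\mathsf u}(\mathcal W,\gamma)$, then for all maps $d_n$ and every $\xi>0$,*
$$\Pr\big(P_e^{\max}(\boldsymbol\Phi,d_n)\ge 1/N_0-\xi\big)\to1.$$

*Proof:* See Appendices A and B.

**Remark 1.** A family with no common $\gamma$-support set has a subfamily of at most $N_0$ members with the same property. Take one member and, for each of its $\gamma$-support sets, one member that excludes it. Core indices outside all supports can be deleted, by monotonicity of $D$. Hence (4) involves a bounded number of variables.

**Remark 2.** At every rate, our maps can be completed so that they also retain the averaged guarantee of [1, Proposition 1] on $\mathcal X_n$. See Appendix A-C.

To evaluate (4), define for $s\ge0$

$$\psi(s)=\min_{t>0}\tfrac12\big[t-1-\ln t+\ln(1+ts)\big]=\ln\frac1{t_s}-\frac{1-t_s}{2},\qquad t_s=\frac{2}{1+\sqrt{1+4s}}.\tag{5}$$

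The function $\psi$ is increasing and concave, with $\psi(0)=0$. Let $s_i(\boldsymbol w)$ be the energy of the $i$ weakest non-zero entries of $\boldsymbol w$.

**Corollary 1.** *For every compact $1$-regular class,*
$$r^{\mathsf u}(\mathcal W,1)=\max_{\boldsymbol w\in\mathcal W}\ \max_{i\ge 1}\frac{i\ln2}{\psi(s_i(\boldsymbol w))}.$$

*Proof:* See Appendix C, which also proves the next two examples.

Formula (2) with $\gamma=1$ has the same form, with $\frac12\ln(1+s)$ in place of $\psi(s)$. The two functions agree to first order as $s\to0$. As $s\to\infty$, $\psi(s)=\frac12\ln(s/e)+o(1)$, so uniformity costs about $4.34$ dB.

**Example 2.** For $\mathcal W=\{\pm a\}^k$ and every $\gamma$, we have $r^{\mathsf u}=k\ln2/\psi(ka^2)$. Example 4 of [1] corresponds to $k=2$ and $a^2=5$, where $r^{\mathsf u}\approx1.47$. The rate (2) is $1.16$ for $\gamma=1$ and $2.63$ for $\gamma=0.45$, and it diverges as $\gamma\downarrow1/2$.

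**Example 3.** Let $\mathcal W=\{(a,b,\dots,b)\}$ with $a>b>0$. Put $T=(k-1)b^2$ and $\gamma=a^2/(a^2+T)$. For fixed $a$ and $T$, the rate (2) does not depend on $k$. In contrast,
$$r^{\mathsf u}\ge\frac{(k-1)\ln2}{\psi(T)+a^2/(4T)}.$$

### B. Measurement Rate-MSE Tradeoff

The *variance* of a family is $\frac1N\sum_i\|\boldsymbol x^i-\bar{\boldsymbol x}\|^2$, where $\bar{\boldsymbol x}$ is its mean. Let $\mathsf{mse}^{\mathsf u}(R)$ be the supremum of the variances of $R$-confusable families. It is non-decreasing in $R$, and we write $\mathsf{mse}^{\mathsf u}(R\pm)$ for its one-sided limits.

**Proposition 2.** *Let $\mathcal W$ be compact and $\xi>0$.*

*(a) There are estimators $\hat{\boldsymbol x}_n$ and $c>0$ such that, for large $n$,*
$$\Pr\big(\mathsf{mse}^{\max}(\boldsymbol\Phi,\hat{\boldsymbol x}_n)\le\mathsf{mse}^{\mathsf u}(R+)+\xi\big)\ge1-e^{-cm}.$$

*(b) For all estimators $\hat{\boldsymbol x}_n$,*
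$$\Pr\big(\mathsf{mse}^{\max}(\boldsymbol\Phi,\hat{\boldsymbol x}_n)\ge\mathsf{mse}^{\mathsf u}(R-)-\xi\big)\to1.$$

*Proof:* See Appendices A and B.

The two limits coincide except at countably many rates. Restricting the supremum to families of $N$ members loses at most a factor $1-1/N$, as one sees by sampling members with replacement.

The next result evaluates the tradeoff for several strong entries and one weak entry. For $t>0$, let $\kappa(t)\in(0,1)$ solve $\kappa-1-\ln\kappa=2t$.

**Corollary 2.** *Fix $k\ge2$, $b>0$, and $R>\psi(b^2)$. Let $\mathcal W=[a,2a]^{k-1}\times\{b\}$. For all sufficiently large $a$, the function $\mathsf{mse}^{\mathsf u}$ is continuous at $R$, and*

$$\mathsf{mse}^{\mathsf u}(R)=b^2+\frac{2b^2\,\big(R-\psi(b^2)\big)}{\kappa\big((k-1)R\big)}.\tag{6}$$

*Proof:* See Appendix C.

The first term in (6) is the undetected energy, as in [1]. The second arises because the weak column can be correlated with the strong ones, which biases their estimated amplitudes. For $k=2$, $b=1$, and $R=1/2$, the averaged MSE in [1] tends to $1$, whereas the best uniform MSE tends to about $3.65$.

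## IV. ARBITRARY MEASUREMENT MATRICES

We now ask how much of the cost of uniformity is due to the Gaussian ensemble. Fix $\boldsymbol w\in\mathbb R^k$ with $k\ge2$ and no zero entry. Let $\mathcal W$ consist of all sign changes of $\boldsymbol w$, and let $\gamma=1$.

Call $R$ *uniformly achievable* if there are matrices with $(\ln n)/m\to R$ and $\|\boldsymbol\phi\|_F^2\le(1+o(1))mn$, together with maps for which $P_e^{\max}\to0$. Let $a\ge b$ be the two smallest magnitudes in $\boldsymbol w$, and put

$$R^\circ=\min\left\{\frac12\ln(1+b^2),\ \frac12\ln\frac{\sqrt{1+(a+b)^2}+\sqrt{1+(a-b)^2}}{2}\right\}.\tag{7}$$

**Proposition 3.** *Let $\bar R$ be the supremum of the uniformly achievable values.*

*(a) We have $\bar R\le R^\circ$. Equality holds if $k=2$, and more generally if $\psi(s_i(\boldsymbol w))\ge iR^\circ$ for $3\le i\le k$.*

*(b) For every $2\le i\le k$, we have $\bar R<\frac1{2i}\ln(1+s_i(\boldsymbol w))$.*

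*Proof:* See Appendix D.

In the equality case, optimal matrices are obtained by keeping only Gaussian columns of typical norm. For $k=2$ and $a^2=b^2=5$, complete recovery thus has three distinct thresholds:

| Guarantee | Threshold for $r$ |
|---|---|
| Gaussian matrix, each support set [2] | $1.16$ |
| Best matrix, all support sets | $1.35$ |
| Gaussian matrix, all support sets | $1.47$ |

## V. SUMMARY AND CONCLUDING REMARKS

At fixed sparsity and for compact classes of amplitudes, confusable families describe the limits of uniform recovery with a Gaussian matrix. They give the threshold for partial support recovery on regular classes, and the minimax MSE at its continuity points. For complete recovery of two-sparse vectors with arbitrary signs, we also found the optimum over all power-constrained matrices.

Our decoder uses exhaustive search, as does that of [1]. We have not treated growing $k$, the threshold rates themselves, or the $O(1/m)$ correction to the MSE. The best matrices for partial recovery, and for general $k\ge3$, remain unknown.

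## APPENDIX A
## PROOFS OF THE DIRECT PARTS

Fix $\epsilon>0$ and put $R_j=R+j\epsilon$ for $j=1,2,3$. Let
$$L_0=\lceil kR_2/\epsilon\rceil,\qquad L_1=L_0+k,\qquad L=L_0+L_1.$$
Choose $\theta\in(1/2,1)$ with $\theta R_1>R$.

For a set $\mathcal A$ of columns and a collection $H$ of vectors in $\mathbb R^m$, define $\hat D(\mathcal A\mid H)$ by (3), using their Gram matrix divided by $m$ as the covariance. Then $\hat D$ has the properties of $D$ listed after (3).

### A. Properties of a Typical Matrix

**Lemma 1.** *For large $m$, the following hold.*

*(a) Let $H$ consist of at most $2L$ fixed linearly independent vectors. If $|\mathcal A|\le L$ and the columns in $\mathcal A$ are independent standard Gaussian, then $\mathbb E\,e^{\theta m\hat D(\mathcal A\mid H)}\le C$.*

*(b) For disjoint $\mathcal U,\mathcal A$ indexing at most $L$ fixed linearly independent columns,*
$$\mathbb E_{\boldsymbol Z}\,e^{\theta m\hat D(\mathcal A\mid\mathcal U,\boldsymbol Z)}\le C\,e^{\theta m\hat D(\mathcal A\mid\mathcal U)}.$$

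*Proof:* (a) By the chain rule, it suffices to treat one column, conditioned on $h\le3L$ vectors. Then
$$2m\hat D=S_1+\big(S_2-m-m\ln(S_2/m)\big),$$
with independent $S_1\sim\chi^2_h$ and $S_2\sim\chi^2_{m-h}$. The first term contributes the factor $(1-\theta)^{-h/2}$. With $\nu=((1-\theta)m-h)/2$, the second contributes
$$\Big(\frac m{2e}\Big)^{\theta m/2}\frac{(1-\theta)^{-\nu}\,\Gamma(\nu)}{\Gamma((m-h)/2)}.$$
This tends to $(1-\theta)^{-1/2}$ by Stirling's formula.

(b) Let $\mathcal A$ be non-empty. Factoring the Gram determinant in two orders gives
$$\hat D(\mathcal A\mid\mathcal U,\boldsymbol Z)-\hat D(\mathcal A\mid\mathcal U)=-\tfrac12\ln B.$$
Here $B$ is the ratio of the squared distances from $\boldsymbol Z$ to the spans of the columns in $\mathcal U\cup\mathcal A$ and in $\mathcal U$. It is Beta distributed, with parameters $\alpha=(m-|\mathcal U|-|\mathcal A|)/2$ and $\beta=|\mathcal A|/2$. Hence
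$$\mathbb E B^{-\theta m/2}=\frac{\Gamma(\alpha-\theta m/2)\,\Gamma(\alpha+\beta)}{\Gamma(\alpha)\,\Gamma(\alpha+\beta-\theta m/2)}\to(1-\theta)^{-\beta}.\qquad\blacksquare$$

Call $\mathcal A$ *admissible over* $\mathcal U$ if it is disjoint from $\mathcal U$, has at most $L$ elements, and satisfies $\hat D(\mathcal A'\mid\mathcal U)\le R_2|\mathcal A'|$ for all $\mathcal A'\subseteq\mathcal A$. Call $\boldsymbol\phi$ *good* if, for every $|\mathcal U|\le L$,

$$\hat D(\mathcal U)\le R_1|\mathcal U|,\tag{8}$$

$$\Xi_{\mathcal U}:=\sum_{\mathcal A\text{ admissible over }\mathcal U}e^{\theta m(\hat D(\mathcal A\mid\mathcal U)-R_2|\mathcal A|)}\le e^{\epsilon m/4}.\tag{9}$$

We have $2\hat D(\mathcal U)=\sum_j(t_j-1-\ln t_j)$, where the $t_j$ are the eigenvalues of the normalized Gram matrix. So (8) confines these eigenvalues to a fixed compact subset of $(0,\infty)$.

**Lemma 2.** *For large $n$, the matrix $\boldsymbol\Phi$ is good with probability at least $1-e^{-cm}$.*

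*Proof:* By Lemma 1(a) and Markov's inequality, (8) fails with probability at most $C\sum_{u=1}^L(ne^{-\theta mR_1})^u$. This is exponentially small.

For (9), fix $\mathcal U$ and an integer $p$. Expand $\Xi_{\mathcal U}^p$ as a sum over $(\mathcal A_1,\dots,\mathcal A_p)$, with indicators for admissibility. Fix the first $p-1$ sets, let $\mathcal V$ be their union, and condition on the columns in $\mathcal U\cup\mathcal V$.

Write $\mathcal A'=\mathcal A_p\cap\mathcal V$ and $\mathcal A''=\mathcal A_p\setminus\mathcal V$. By admissibility and the chain rule, the last factor is at most
$$e^{\theta m(\hat D(\mathcal A''\mid\mathcal U\cup\mathcal A')-R_2|\mathcal A''|)}.$$
By Lemma 1(a), its conditional expectation, summed over $\mathcal A''$, is at most
$$1+C\sum_{u=1}^L(ne^{-\theta mR_2})^u\le2.$$
There are at most $2^{pL}$ choices of $\mathcal A'$. Repeating the argument for the other factors gives $\mathbb E\,\Xi_{\mathcal U}^p\le2^{p(pL+1)}$.

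Therefore (9) fails for some $\mathcal U$ with probability at most $(L+1)n^L\,2^{p(pL+1)}e^{-p\epsilon m/4}$. Choose $p>4LR/\epsilon$. $\blacksquare$

### B. The Candidate Set

Given a tolerance $\eta>0$, the decoder takes two steps.

1) Choose $\hat{\mathcal U}$ to maximize $\hat D(\mathcal T\mid\boldsymbol Y)-R_3|\mathcal T|$ over $|\mathcal T|\le L_1$.

2) Call $\boldsymbol x'\in\mathcal X_n$ a *candidate* if $\boldsymbol z'=\boldsymbol Y-\boldsymbol\phi\boldsymbol x'$ satisfies

$$\big|\|\boldsymbol z'\|^2-m\big|\le\eta m,\qquad|\langle\boldsymbol\phi_j,\boldsymbol z'\rangle|\le\eta m\quad\text{for all }j\in\hat{\mathcal U}\cup\operatorname{supp}\boldsymbol x'.\tag{10}$$

We ignore the null event that $\boldsymbol Y$ lies in the span of $L$ columns.

**Lemma 3.** *For large $n$, every good $\boldsymbol\phi$, and every $\boldsymbol x\in\mathcal X_n$, the following event has probability at least $1-e^{-cm}$: $|\hat{\mathcal U}|\le L_0$ and $\boldsymbol x$ is a candidate.*

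*Proof:* Let $\mathcal U$ minimize $R_2|\mathcal T|-\hat D(\mathcal T)$ over $\mathcal T\supseteq\operatorname{supp}\boldsymbol x$ with $|\mathcal T|\le L$. This set does not depend on the noise. The minimum is at most $kR_2$, and by (8) it is at least $\epsilon|\mathcal U|$. Hence $|\mathcal U|\le L_0$.

By minimality and the chain rule, every $\mathcal A$ disjoint from $\mathcal U$ with $|\mathcal A|\le L_1$ is admissible over $\mathcal U$. Since $\mathcal U$ contains the support,
$$\hat D(\mathcal A\mid\mathcal U,\boldsymbol Y)=\hat D(\mathcal A\mid\mathcal U,\boldsymbol Z).$$
By Lemma 1(b), Markov's inequality, and (9), except with probability $Ce^{\epsilon m/4-\theta\epsilon m}\le Ce^{-\epsilon m/4}$,

$$\hat D(\mathcal A\mid\mathcal U,\boldsymbol Y)<R_3|\mathcal A|\quad\text{for all such non-empty }\mathcal A.\tag{11}$$

Put $\mathcal A=\hat{\mathcal U}\setminus\mathcal U$. Comparing $\hat{\mathcal U}$ with $\hat{\mathcal U}\cap\mathcal U$ in Step 1 gives
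$$R_3|\mathcal A|\le\hat D(\mathcal A\mid\hat{\mathcal U}\cap\mathcal U,\boldsymbol Y)\le\hat D(\mathcal A\mid\mathcal U,\boldsymbol Y).$$
Thus (11) forces $\hat{\mathcal U}\subseteq\mathcal U$.

Finally, $\|\boldsymbol\phi_j\|^2\le Cm$ by (8). Gaussian and chi-square tail bounds show that, except with exponentially small probability, $\boldsymbol Z$ satisfies the inequalities in (10) for all $j\in\mathcal U$. $\blacksquare$

**Lemma 4.** *Fix $N$. Consider a sequence of instances with good matrices, $|\hat{\mathcal U}|\le L_0$, and $\eta\to0$, and choose $N$ candidates in each. Along a subsequence, and after relabeling the columns, the candidates and their amplitude vectors converge. The limit is an $R_3$-confusable family.*

*Proof:* At most $L_0+Nk$ columns are involved. Pass to a subsequence on which, after relabeling, $\hat{\mathcal U}$, the placement positions, and the supports $\mathcal S_i$ are constant. By compactness of $\mathcal W$ and (8), we may assume that the amplitudes converge. We may also assume that the normalized Gram matrix of each $\hat{\mathcal U}\cup\mathcal S_i$ converges to a positive definite matrix $\boldsymbol C_i$.

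By (10), the normalized Gram matrix of these columns and the $i$th residual tends to $\operatorname{diag}(\boldsymbol C_i,1)$. So the normalized Gram matrix of the columns and $\boldsymbol Y$ tends to the covariance of $(F,Y_0)$ in Definition 3, with $F\sim\mathcal N(\boldsymbol0,\boldsymbol C_i)$. This covariance is positive definite, so $D$ is continuous there.

The block indexed by $(\hat{\mathcal U},\boldsymbol Y)$ does not depend on $i$, which gives (C1). Inequality (8) gives (C2). Since $|\hat{\mathcal U}|+k\le L_1$, optimality in Step 1 gives
$$\hat D(\mathcal A\mid\hat{\mathcal U},\boldsymbol Y)\le R_3|\mathcal A|\quad\text{for }\mathcal A\subseteq\mathcal S_i\setminus\hat{\mathcal U},$$
and hence (C3). Petal indices whose amplitudes tend to zero are discarded. $\blacksquare$

### C. Proof of Proposition 1(a)

Choose $\epsilon$ with $R_3<R^{\mathsf u}$. We claim that, for some $\eta>0$, any $N_0$ candidates have a common $\gamma$-support set whenever $\boldsymbol\phi$ is good and $|\hat{\mathcal U}|\le L_0$.

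Otherwise, apply Lemma 4 to a sequence of counterexamples with $\eta\to0$. By regularity, the candidates eventually have the same $\gamma$-support sets as their limits. The limit is then an $R_3$-confusable family with no common $\gamma$-support set, contradicting (4).

By the selection argument in Remark 1, all candidates then have a common $\gamma$-support set. The map outputs such a set. Lemmas 2 and 3 complete the proof. $\blacksquare$

For Remark 2, note that Lemmas 2 and 3 hold at every rate. A common $\gamma$-support set of the candidates is correct whenever $\boldsymbol x$ is a candidate. If there is no such set, or no candidate, use the map of [1]. The averaged error probability then exceeds that of [1] by at most $2e^{-cm}$.

### D. Proof of Proposition 2(a)

Output the center of the smallest closed ball containing the candidates, or $\boldsymbol0$ if there are none. The candidate set is compact. The center is a convex combination of candidates on the boundary of the ball, so the squared radius is the variance of a distribution on the candidates. Sampling from this distribution gives $N$ candidates whose variance is at least $1-1/N$ times the squared radius.

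Fix $\xi'>0$. By Lemma 4, for small enough $\eta$, any $N$ candidates have variance at most $\mathsf{mse}^{\mathsf u}(R_3)+\xi'$ whenever $\boldsymbol\phi$ is good and $|\hat{\mathcal U}|\le L_0$. On the event in Lemma 3, the squared error is therefore at most
$$\frac{N}{N-1}\big(\mathsf{mse}^{\mathsf u}(R_3)+\xi'\big).$$
Off that event it is at most $4\max_{\mathcal W}\|\boldsymbol w\|^2$. Take $N$ large and $\epsilon,\xi'$ small. $\blacksquare$

## APPENDIX B
## PROOFS OF THE CONVERSE PARTS

To *plant* a Gaussian vector $F_{\mathcal P}$, draw $m$ independent copies of it as rows. Put the resulting $|\mathcal P|$ columns at uniformly random distinct positions of an otherwise independent standard Gaussian matrix.

**Lemma 5.** *Let $R'<R$, and suppose $D(\mathcal A\mid H)\le R'|\mathcal A|$ for all $\mathcal A\subseteq\mathcal P$. Plant $F_{\mathcal P}$ in a matrix with $n-O(1)$ columns, and let $H^m$ be the accompanying copies of $H$. The joint law of the matrix and $H^m$ is within $o(1)$, in total variation, of the law under which the matrix is standard Gaussian and independent of $H^m$.*

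*Proof:* Let $\ell_{\mathcal A}$ be the conditional density of the planted columns $\mathcal A$ given $H^m$, relative to the standard Gaussian law. Fix $R''\in(R',R)$. Let $\mathcal E$ be the event that $\ell_{\mathcal A}\le e^{mR''|\mathcal A|}$ for all non-empty $\mathcal A$. By the law of large numbers, $\mathcal E$ has planted probability $1-o(1)$.

All expectations below are under the independent law. The likelihood ratio $\Lambda$ is the average of $\ell_{\mathcal P}$ over the choices of positions. Let $\tilde\Lambda$ be the corresponding average of $\ell_{\mathcal P}\mathbf 1_{\mathcal E}$. Then $\tilde\Lambda\le\Lambda$, $\mathbb E[\tilde\Lambda\mid H^m]\le1$, and $\mathbb E\tilde\Lambda\to1$.

Terms with disjoint positions are independent given $H^m$. Suppose two choices overlap in the columns that the second choice labels $\mathcal A$. Integrating out its other columns bounds the second term by $e^{mR''|\mathcal A|}$, and the first term has mean at most one. An overlap of size $u$ has probability $O(n^{-u})$. Hence
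$$\mathbb E\operatorname{Var}(\tilde\Lambda\mid H^m)\le C\sum_{u=1}^{|\mathcal P|}\big(e^{mR''}/n\big)^u\to0.$$
It follows that $\mathbb E|\Lambda-1|\to0$. $\blacksquare$

*Proof of Propositions 1(b) and 2(b):* Let $\boldsymbol x^1,\dots,\boldsymbol x^N$ be $R'$-confusable, with $R'<R$.

*Disjoint petals.* Members may be repeated, and petals moved to fresh indices, without affecting (C1)–(C3). If the family has no common $\gamma$-support set, making the petals disjoint preserves this property. Indeed, a common set would then lie in the core and would be common to the original family.

For the variance, repeat every member $M$ times, all with disjoint petals. As $M\to\infty$, the variance tends to
$$\frac1N\sum_i\Big(\|\boldsymbol x^i_{\mathcal U}-\bar{\boldsymbol x}_{\mathcal U}\|^2+\|\boldsymbol x^i_{\mathcal P_i}\|^2\Big),$$
which is at least the original variance. We may therefore assume that the petals are disjoint.

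*Planting the family.* Draw $(F_{\mathcal U},Y_0)$ from the common law in (C1). Given this vector, draw the petals independently from their conditional laws. Plant the core and all petals, and let $\boldsymbol Y$ collect the $m$ copies of $Y_0$. Call the resulting law $\mathsf Q$. Let $\boldsymbol X^i\in\mathcal X_n$ be $\boldsymbol x^i$ moved to its planted positions. Let $\mathsf Q_i$ be the law obtained by planting only the core and the $i$th petal.

These laws have three properties.

1) Under $\mathsf Q_i$, the vector $\boldsymbol Y-\boldsymbol\Phi\boldsymbol X^i$ is standard Gaussian and independent of $(\boldsymbol\Phi,\boldsymbol X^i)$. This holds by construction.

2) The laws of $(\boldsymbol\Phi,\boldsymbol Y,\boldsymbol X^i)$ under $\mathsf Q$ and $\mathsf Q_i$ differ by $o(1)$ in total variation. To see this, fix the positions of $\mathcal U\cup\mathcal P_i$ and apply Lemma 5 to the other petals, with $H=(F_{\mathcal U},F_{\mathcal P_i},Y_0)$. Its hypothesis follows from (C3), because $D$ is additive over conditionally independent petals.

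3) Under $\mathsf Q_i$, the law of $\boldsymbol\Phi$ is within $o(1)$ of the standard Gaussian law. Here Lemma 5 applies with empty $H$, since for $\mathcal A\subseteq\mathcal U\cup\mathcal P_i$,
$$D(\mathcal A)\le D(\mathcal A\cap\mathcal U)+D(\mathcal A\cap\mathcal P_i\mid\mathcal U,Y_0)\le R'|\mathcal A|.$$

*The risk bound.* Consider a bounded non-negative loss. Suppose that every decision has average loss at least $v$ over $\boldsymbol X^1,\dots,\boldsymbol X^N$. Given a decision rule, let $\mathcal B$ be the set of matrices for which its worst-case risk is below $v-\xi$. By properties 1 and 2,
$$v\,\mathsf Q(\boldsymbol\Phi\in\mathcal B)\le(v-\xi)\frac1N\sum_i\mathsf Q_i(\boldsymbol\Phi\in\mathcal B)+o(1).$$
By properties 2 and 3, each probability here equals the Gaussian probability of $\mathcal B$ up to $o(1)$. That probability therefore tends to zero.

For Proposition 1(b), choose a family of at most $N_0$ members with no common $\gamma$-support set. The zero-one loss then gives $v=1/N_0$.

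For Proposition 2(b), project the estimator onto the ball of radius $\max_{\mathcal W}\|\boldsymbol w\|$. This makes the loss bounded and does not increase it. The variance of the family serves as $v$, and it can be taken arbitrarily close to $\mathsf{mse}^{\mathsf u}(R-)$. $\blacksquare$

## APPENDIX C
## PROOFS OF THE EXPLICIT FORMULAS

**Lemma 6.** *In Definition 3, let $\mathcal P$ be a non-empty petal with amplitude vector $\boldsymbol u$. Put $s=\|\boldsymbol u\|^2$ and $\mu=\mathbb E[\langle\boldsymbol u,F_{\mathcal P}\rangle\mid F_{\mathcal U}]$. Then*

$$D(\mathcal P\mid\mathcal U,Y_0)\ge\psi(s)+\frac{\mathbb E\mu^2}{2s}.\tag{12}$$

*Equality holds if, given $F_{\mathcal U}$, the vector $F_{\mathcal P}$ has mean $\mu\boldsymbol u/s$ and covariance $\boldsymbol I-(1-t_s)\boldsymbol u\boldsymbol u^T/s$.*

*Proof:* With $\boldsymbol\Sigma=\operatorname{Cov}(F_{\mathcal P}\mid F_{\mathcal U})$, twice the left side equals
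$$\mathbb E\big\|\mathbb E[F_{\mathcal P}\mid F_{\mathcal U}]\big\|^2+\big(\operatorname{tr}\boldsymbol\Sigma-|\mathcal P|-\ln\det\boldsymbol\Sigma\big)+\ln(1+\boldsymbol u^T\boldsymbol\Sigma\boldsymbol u).$$
The first term is at least $\mathbb E\mu^2/s$, by the Cauchy–Schwarz inequality. Put $t=\boldsymbol u^T\boldsymbol\Sigma\boldsymbol u/s$. The second term is at least $t-1-\ln t$, by data processing in the direction $\boldsymbol u$. Now apply (5). The stated law gives equality in each step. $\blacksquare$

We also use a symmetry observation. If the law of $(F_{\mathcal P},H)$ is invariant under permutations of $\mathcal P$, the increments in the chain rule are non-decreasing. Therefore

$$D(\mathcal A\mid H)\le\frac{|\mathcal A|}{|\mathcal P|}D(\mathcal P\mid H)\quad\text{for }\mathcal A\subseteq\mathcal P.\tag{13}$$

### A. Proof of Corollary 1

Suppose $iR<\psi(s_i(\boldsymbol w))$ for all $\boldsymbol w$ and $i$. By (12), every petal of an $R$-confusable family is empty. Then $\mathbb E[Y_0\mid F_{\mathcal U}]$ determines the member, so all members are equal.

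Conversely, suppose $iR>\psi(s_i(\boldsymbol w))$. Let $\mathcal P$ index the $i$ weakest non-zero entries of $\boldsymbol w$. Consider these entries alone, with empty core and the equality law of Lemma 6. Choose $\mathcal B\subseteq\mathcal P$ to maximize $D(\mathcal B\mid Y_0)-R|\mathcal B|$. The value at $\mathcal P$ is negative, so $\mathcal P'=\mathcal P\setminus\mathcal B$ is non-empty. By maximality,
$$D(\mathcal A\mid\mathcal B,Y_0)\le R|\mathcal A|\quad\text{for all }\mathcal A\subseteq\mathcal P'.$$

Now take $\mathcal P'$ as the petal and the rest of the support of $\boldsymbol w$ as the core. Give the core the standard Gaussian law. Make the petal independent of it, with covariance $\operatorname{Cov}(F_{\mathcal P'}\mid F_{\mathcal B})$ from the previous law. The conditional covariances in (3) are unchanged and the second moments do not increase, so (C3) holds. Two copies with disjoint petals are $R$-confusable and have different supports. $\blacksquare$

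### B. Proofs for Examples 2 and 3

In Example 2, concavity shows that $\psi(ia^2)/i$ is smallest at $i=k$. Below this value of $R$, all members of a confusable family are equal, as shown above. Above it, take an empty core and the equality law for $(a,\dots,a)$. By (13), copies with disjoint supports are confusable.

In Example 3, take a core $\{1,2\}$ with the standard Gaussian law. Put $a$ at index $1$ in one member and at index $2$ in the other. Use the weak entries as petals, with the equality law and $\mu=\pm a(F_2-F_1)/2$. In both members, $Y_0$ has conditional mean $a(F_1+F_2)/2$ and the same conditional variance. By (12) and (13), the pair is confusable when $(k-1)R\ge\psi(T)+a^2/(4T)$. $\blacksquare$

### C. Proof of Corollary 2

Put $\Delta^2=2b^2(R-\psi(b^2))$ and $\kappa_0=\kappa((k-1)R)$. By (C2), the covariance of any $u$ core variables has smallest eigenvalue at least $\kappa(uR)$.

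*Upper bound.* Take $a$ so large that $\psi(a^2)>kR$. By (12), no petal contains a strong entry. A petal is empty exactly when $\operatorname{Var}(Y_0\mid F_{\mathcal U})=1$. So either all petals are empty, and the members are equal, or every petal consists of the weak entry.

In the second case, (12) shows that each $\langle\boldsymbol x^i_{\mathcal U},F_{\mathcal U}\rangle$ is within $L^2$ distance $\Delta$ of the common variable $\mathbb E[Y_0\mid F_{\mathcal U}]$. Two members with different sets of strong positions would give variables at distance at least $a\sqrt{\kappa(2kR)}$. This exceeds $2\Delta$ for large $a$.

Hence the strong positions form a common set $\mathcal T$. Projecting the common variable onto the span of $F_{\mathcal T}$ shows that the vectors $\boldsymbol x^i_{\mathcal T}$ lie in a ball of squared radius $\Delta^2/\kappa_0$. The variance is therefore at most $b^2+\Delta^2/\kappa_0$.

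*Lower bound.* Let $\boldsymbol e$ be the normalized all-ones vector in $\mathbb R^{k-1}$. Take a core $\mathcal T$ of size $k-1$ with covariance $\boldsymbol I-(1-\kappa_0)\boldsymbol e\boldsymbol e^T$. It satisfies (C2) by (13). Use the strong amplitudes
$$\tfrac{3a}{2}(1,\dots,1)\pm\Delta\kappa_0^{-1/2}\boldsymbol e,$$
which lie in $[a,2a]^{k-1}$ for large $a$. For the weak entry, use the equality law with $\mu=\mp\Delta\kappa_0^{-1/2}\langle\boldsymbol e,F_{\mathcal T}\rangle$. Then (C1) and (C3) hold. Equally many copies of each sign, with disjoint petals, have variance tending to $b^2+\Delta^2/\kappa_0$.

For large $a$, both bounds hold throughout a neighborhood of $R$. This gives continuity. $\blacksquare$

## APPENDIX D
## PROOF OF PROPOSITION 3

For $2\le i\le k$, write $s_i=s_i(\boldsymbol w)$ and put $p=\sqrt{1+s_i+2ab}$ and $q=\sqrt{1+s_i-2ab}\ge1$. For $|\rho|<1$, define
$$g_i(\rho)=\frac12\ln\frac{1+s_i-2ab\rho}{1-\rho^2}=\frac12\ln\left(\frac{p^2}{2(1+\rho)}+\frac{q^2}{2(1-\rho)}\right).$$
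This function decreases strictly up to $\rho_i=(p-q)/(p+q)$, where it attains its minimum $\ln\frac{p+q}2$. The second term in (7) is $g_2(\rho_2)/2$. Since $q\ge1$,

$$-\ln(1-\rho_i)=\ln\frac{p+q}{2q}\le g_i(\rho_i).\tag{14}$$

### A. Direct Part

Let $R<R^\circ$ and choose $\epsilon$ with $R_3<R^\circ$. With probability tending to one, a Gaussian matrix with $2n$ columns is good and has $n$ columns with $|\|\boldsymbol\phi_j\|^2/m-1|\le m^{-1/4}$. Measure with these $n$ columns. Run the decoder of Appendix A, allowing only candidates supported on them.

As $m\to\infty$, the limits in Lemma 4 now have unit variances on their supports. Consider a non-empty petal with amplitudes $\boldsymbol u$, correlation matrix $\boldsymbol C$, and conditional covariance $\boldsymbol\Sigma\preceq\boldsymbol C$ given the core. Then
$$D(\mathcal P\mid\mathcal U,Y_0)=\tfrac12\ln\det(\boldsymbol\Sigma^{-1}+\boldsymbol u\boldsymbol u^T)\ge\tfrac12\ln\frac{1+\boldsymbol u^T\boldsymbol C\boldsymbol u}{\det\boldsymbol C}.$$

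For $|\mathcal P|=1$, this is at least $\frac12\ln(1+b^2)\ge R^\circ$. For $|\mathcal P|=2$, it is at least $g_2(\rho_2)\ge2R^\circ$. Here we use that the sum of square roots in (7) is even and convex in each amplitude, hence non-decreasing in its magnitude. For $|\mathcal P|\ge3$, inequality (12) and the hypothesis give $D(\mathcal P\mid\mathcal U,Y_0)\ge|\mathcal P|R^\circ$.

Each case contradicts (C3) at $R_3$. So all petals are empty and the limiting members are equal. The argument of Appendix A-C now gives uniform recovery for large $m$.

### B. Converse Part

Let $R$ be uniformly achievable.

*Normalizing the columns.* For $\delta>0$, a positive fraction of the columns have squared norm at most $(1+\delta)m$. Keep only these. Append one row so that every squared norm equals $(1+\delta)(m+1)$; the decoder may ignore this row. Neither operation changes $R$.

After rescaling, we may thus assume $\|\boldsymbol\phi_j\|^2=m$ for all $j$, with the amplitudes multiplied by $\sqrt{1+\delta}$. We suppress this factor, since the final bounds are continuous in the amplitudes and $\delta$ is arbitrary.

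Fix all entries except the weakest, and place that one uniformly at random. Fano's inequality gives $R\le\frac12\ln(1+b^2)$.

*A pair of correlated columns.* Fix $2\le i\le k$ and $0<\rho\le\rho_i$ with $-\frac12\ln(1-\rho)<R$. Put $\tau=(1-\rho)/\rho$. Let $J$ be a uniform column index, and let
$$\boldsymbol O=\boldsymbol\phi_J+\sqrt\tau\,\boldsymbol G,$$
where $\boldsymbol G$ is an independent standard Gaussian vector. Let $J'$ be a conditionally independent copy of $J$ given $\boldsymbol O$.

We use the strong converse for the Gaussian channel [18]. It states that, for codewords of squared norm $m$ in noise of variance $\tau$, the average probability of correct decoding tends to zero at rates above $\frac12\ln(1+1/\tau)$. This value equals $-\frac12\ln(1-\rho)<R$. Hence $\Pr(J=J')\to0$.

Put $\rho'=\mathbb E\langle\boldsymbol\phi_J,\boldsymbol\phi_{J'}\rangle/m$. The minimum mean square error of $\boldsymbol\phi_J$ given $\boldsymbol O$ is $m(1-\rho')$. The linear estimate $\rho\boldsymbol O$ has error $m(1-\rho)$. Thus $\rho\le\rho'\le1$.

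Conditional independence gives, in terms of differential entropies,
$$I(J;J')=h(\boldsymbol O)+h(\boldsymbol O\mid J,J')-2h(\boldsymbol O\mid J).$$
The vector $\boldsymbol O$ has mean square $1/\rho$ per coordinate. The residual $\boldsymbol O-(\boldsymbol\phi_J+\boldsymbol\phi_{J'})/(1+\rho')$ has mean square $1/\rho-2/(1+\rho')$ per coordinate. Bounding the first two entropies by their Gaussian values gives

$$\frac1mI(J;J')\le\frac12\ln\Big(1-\frac{2\rho}{1+\rho'}\Big)-\ln(1-\rho).\tag{15}$$

*Fano's inequality.* Place $a$ at $J$ and $-b$ at $J'$. Place the other $i-2$ of the $i$ weakest entries at independent uniform positions, with independent uniform signs. Keep the remaining $k-i$ entries fixed. Positions collide with probability $o(1)$.

A uniformly reliable decoder finds the support with probability $1-o(1)$, and this leaves at most $k!$ possibilities for the ordered positions. Their entropy is $i\ln n-I(J;J')$. The random part of the noiseless observation has mean square $s_i-2ab\rho'$ per coordinate. Fano's inequality, the Gaussian capacity bound, and (15) give $iR\le f(\rho')+o(1)$, where
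$$f(t)=\frac12\ln\Big(1-\frac{2\rho}{1+t}\Big)-\ln(1-\rho)+\frac12\ln(1+s_i-2abt).$$

The function $f$ is concave on $[\rho,1]$. Direct calculation gives $f(\rho)=g_i(\rho)$ and $f'(\rho)=g_i'(\rho)\le0$. Hence $f(\rho')\le g_i(\rho)$, and

$$iR\le g_i(\rho)\qquad\text{whenever }0<\rho\le\rho_i\text{ and }-\tfrac12\ln(1-\rho)<R.\tag{16}$$

Suppose $2R>g_2(\rho_2)$. Then (14) permits the choice $\rho=\rho_2$ in (16), a contradiction. This completes part (a).

For part (b), a single small $\rho>0$ is permitted in (16) for all $R\ge\frac1{4i}\ln(1+s_i)$. It satisfies $g_i(\rho)<g_i(0)=\frac12\ln(1+s_i)$, which gives the strict inequality. $\blacksquare$
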